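# THE NOISE FLOOR OF STOCHASTIC SCHATTEN MOMENTUM DESCENT: BATCH SIZE, MOMENTUM AND MODEL SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon and its Schatten-$p$ relatives are run with a fixed momentum coefficient $\beta$ and batch size $B$. General convergence guarantees then stop at a gradient norm of order $b^{-1/2}$, where $b=B/(1-\beta)$, and hyperparameter scaling laws have been built on this term. We determine the true worst-case floor for every norm and every number $s\ge2$ of finite noise moments. It is the same, up to constants, for Exponential Moving Average (EMA), heavy-ball and Momentum Variance Reduction (MVR). We prove that (a) at a fixed matrix size the square-root law is tight only for $s=2$, and (b) for bounded noise and $2\le p<\infty$ the floor is $\Theta(b^{-3/4})$. Thus $b\asymp\epsilon^{-4/3}$, rather than $\epsilon^{-2}$, is necessary and sufficient for accuracy $\epsilon$, and $\widetilde O(\epsilon^{-4})$ samples still suffice. We also show (c) how large $b$ must be, relative to the layer, before the square-root law fails.

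## 1 INTRODUCTION

Muon (Jordan et al., 2024) is now used to pretrain large language models (Liu et al., 2025). Its idealized update is steepest descent in the spectral norm, applied to a momentum buffer (Bernstein & Newhouse, 2024). Other norms give normalized SGD, sign descent and the Schatten-$p$ family.

Anonymous (2027) analyzed this family under the name Stochastic Schatten Momentum Descent (SSMD). Allowing smoothness and noise to grow with the gradient, they proved rates $T^{-1/4}$ for EMA and $T^{-1/3}$ for MVR. Their theorems send $\beta$ to one, whereas their best experiments use $\beta=0.9$ and $0.95$. They leave the dependence on batch size open, and ask how it interacts with momentum and model size.

The best general answer we know is the *square-root law*. Extending the argument of Cutkosky & Mehta (2020), Kovalev (2025) bounds the gradient norm by terms that vanish with a suitable step size, plus $O(\sigma/\sqrt b)$. Shulgin et al. (2026) optimize this bound and predict that, at fixed momentum, the batch should grow as the square root of the token budget. Pethick (2026) derives batch-size rules across Schatten norms.

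The square-root law comes from requiring the momentum to be an accurate gradient estimate. Descent needs less: the update only has to correlate with the gradient on average. This has been used for sign descent with symmetric unimodal noise (Bernstein et al., 2019), and with a gradient-dependent batch size determined by third moments (Safaryan & Richtárik, 2021). Xie (2026) and Chen et al. (2026) study the mean Muon update under Gaussian noise. In the other direction, rare large gradients can make normalized methods move uphill (Hazan et al., 2015; Karimireddy et al., 2019). *We find the exact balance between these two effects, without assuming symmetry or nondegeneracy of the noise.*

**Organization.** Section 2 introduces the geometry. Section 3 states the assumptions and results, and Section 4 concludes. Appendix A proves the probabilistic tools, Appendix B the convergence theorem, and Appendix C the results on the floor.

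### 1.1 Summary of Results

Let $\widehat G_t(W)$ be the mean of $B$ fresh sample gradients and put $a=1-\beta\in(0,1]$. With the direction map $\mathcal D$ of Section 2, we study

$$M_t=\beta M_{t-1}+a\widehat G_t(W_t)+\iota\beta\big(\widehat G_t(W_t)-\widehat G_t(W_{t-1})\big),\qquad W_{t+1}=W_t-\eta\,\mathcal D(M_t).$$

EMA has $\iota=0$ and MVR (Cutkosky & Orabona, 2019) has $\iota=1$, both with $M_0=\widehat G_0(W_0)$. Rescaled heavy-ball has $\iota=0$ and $M_0=a\widehat G_0(W_0)$. Every result below covers all three. We call $b=B/a$ the *effective batch size*.

**Introducing a Gaussian Modulus of the Norm.** The function $\psi$ of Definition 1 measures how much descent a weak gradient produces under Gaussian noise. Under bounded noise, a gradient of size $g$ yields descent at a rate of about $\psi(g\sqrt b)/\sqrt b$. Skewness can yield ascent at a rate of about $1/b$. The floor is the value of $g$ at which these rates agree.

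**Informal Statement of Theorems.**

**Theorem 1** (Informal statement of Theorem 4). *For every norm, noise with $s$-th moment at most $\sigma^s$ gives a worst-case floor of order*
$$\frac{\sigma}{\sqrt b}\,\psi^{-1}\big(b^{1/s-1/2}\big).$$

**Theorem 2** (Informal statement of Theorem 5). *For bounded noise on $m\times n$ matrices, with $r=\min\{m,n\}$, the square-root law fails at the thresholds in Table 1.*

| Geometry | Floor at fixed size | When the floor is $o(\sigma/\sqrt b)$ as the size grows |
|---|---|---|
| Any norm, previous bound | $O(b^{-1/2})$ | – |
| $p=2$ | $\Theta(b^{-3/4})$ | iff $b\to\infty$ |
| $2<p<\infty$ | $\Theta(b^{-3/4})$ | iff $b/r\to\infty$ |
| Sign descent | $\Theta(b^{-3/4})$ | iff $b/(mn)\to\infty$ |
| $p=\infty$ (Muon) | $b^{-1/2-\Theta(1/\log r)}$ | not for $b=r^{O(1)}$, but for $b\ge e^{C\log^2r}$ |

Table 1: Worst-case noise floors under bounded noise.

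**Comparison to Related Works.** Our upper bound improves on the square-root law whenever $s>2$, and it retains the gradient-dependent smoothness and noise of Anonymous (2027). We use their centered gradient-difference condition for all three algorithms, while they need it only for MVR. The matching lower bound is a single smooth problem on which the algorithm cycles forever.

## 2 Mathematical Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^{m\times n}$ with dual $\|\cdot\|_*$, and write $d=mn$. The Schatten case is the pair $(S_p,S_q)$ with $1/p+1/q=1$. The sign case is the entrywise pair $(\ell_\infty,\ell_1)$. Let $\mathcal D(M)\in\arg\max_{\|D\|\le1}\langle M,D\rangle$ be any measurable selection. It is a subgradient of the dual norm, so

$$\|M\|_*-\|M-G\|_*\le\langle G,\mathcal D(M)\rangle\le\|M+G\|_*-\|M\|_*.\tag{1}$$

We measure noise in the Euclidean norm $|X|=\rho\|X\|_F$, where $\rho$ is the least constant with $\|X\|_*\le|X|$. Thus $\rho=r^{\max\{1/q-1/2,0\}}$ for Schatten norms and $\rho=\sqrt d$ for sign descent. Constants $c,C>0$ may change between lines and are absolute unless stated otherwise.

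**Definition 1** (Gaussian Modulus). For $\theta>0$,
$$\psi(\theta)=\inf\big\{\mathbb E\|G+Z\|_*-\mathbb E\|Z\|_*:\ \|G\|_*=\theta,\ Z\text{ centered Gaussian},\ \mathbb E|Z|^2\le1\big\}.$$
The covariance of $Z$ may be singular.

For Muon we use a classical fact (Adams et al., 1965). Define the Radon–Hurwitz number by $\mathrm{RH}(2^{4x+y}\cdot\text{odd})=8x+2^y$ for $0\le y\le3$. Consider linear spaces of real symmetric $j\times j$ matrices whose nonzero members are invertible. Their largest dimension is $1$ for odd $j$ and $1+\mathrm{RH}(j/2)$ for even $j$.

For $r\ge2$, let $\ell$ be the largest power of two not exceeding $r$, and set
$$k=1+\mathrm{RH}(\ell/2),\qquad\text{so that}\quad\log_2r\le k\le\min\{r,\,2\log_2r+1\}.$$
The Hurwitz–Radon construction gives a linear map $\mathcal E$ from $\mathbb R^k$ to traceless symmetric $\ell\times\ell$ matrices with $\mathcal E(z)^2=\|z\|_2^2I$. Hence

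$$\big\|\big(tI+\mathcal E(z)\big)/\ell\big\|_{S_1}=\max\{|t|,\|z\|_2\}.\tag{2}$$

We pad such matrices with zeros to size $m\times n$.

**Lemma 1** (Values of the Modulus). *The function $\psi$ is positive and continuous, $\psi(\theta)/\theta$ is nondecreasing, and $\theta-1\le\psi(\theta)\le\min\{\theta,\theta^2\}$. For $\theta\le2$:*

*(i) If $1<p<\infty$, then $\psi(\theta)\ge c_p\theta^{\max\{q,2\}}$. For sign descent, $\psi(\theta)\ge c\theta^2$.*

*(ii) If $1<p<2$ and $(m-1)(n-1)>q-1$, then $\psi(\theta)\le C_{p,m,n}\theta^q$.*

*(iii) If $p=\infty$ and $r\ge2$, then $(c\theta/r^2)^{k+3}\le\psi(\theta)\le C_r\theta^{k+1}$.*

The proof is in Appendix A.1.

## 3 Main Theoretical Results

Write $\Xi(W;\xi)=\nabla f(W;\xi)-\nabla F(W)$. Let $\Gamma(W,W')$ be the maximum of $\|\nabla F\|_*$ on the segment $[W,W']$.

**Assumption 1** (Objective and Oracle). $F=\mathbb Ef(\cdot;\xi)$ is $C^1$, $\Delta=F(W_0)-\inf F<\infty$, and $\mathbb E\,\Xi(W;\xi)=0$.

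**Assumption 2** (Generalized Smoothness). $\|\nabla F(W)-\nabla F(W')\|_*\le(L_0+L_1\Gamma(W,W'))\|W-W'\|$.

**Assumption 3** (Centered Gradient Differences). $\big(\mathbb E|\Xi(W;\xi)-\Xi(W';\xi)|^2\big)^{1/2}\le(\delta_0+\delta_1\Gamma(W,W'))\|W-W'\|$.

**Assumption 4** (Affine Noise Moments). For some $s\in[2,\infty]$, the $L^s$ norm of $|\Xi(W;\xi)|$ is at most $\sigma_0+\sigma_1\|\nabla F(W)\|_*$.

The assumptions of Anonymous (2027) imply these with $s=2$, after multiplying their $L_i,\sigma_i,\delta_i$ by $\rho^2$, $\rho$ and $r^{|1/q-1/2|}$ respectively.

The next two lemmas replace the usual bound on the momentum error. They concern sums

$$S=\sum_iw_i\Xi_i,\qquad 0\le w_i\le1/b,\qquad\sum_iw_i\le1,\tag{3}$$

of independent centered matrices whose norms $|\Xi_i|$ are at most $\varsigma$ in $L^s$. Put $v=\varsigma/\sqrt b$.

**Lemma 2** (Gaussian Comparison). *There is a centered Gaussian $Z$ with $\mathbb E|Z|^2\le v^2$ such that*
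$$\big|\mathbb E\|G+S\|_*-\mathbb E\|G+Z\|_*\big|\le\alpha v\quad\text{for all }G,\qquad\alpha=16d\,b^{1/s-1/2}.$$
*If $s=\infty$, then $Z$ has the covariance of $S$, and one may instead take*
$$\alpha=Cb^{-1/2}\ \ (p=2),\qquad\alpha=7\sqrt{d/b}\ \ (\text{sign}),\qquad\alpha=C_p(r/b)^{1/6}\ \ (2<p\le\infty).$$

Call $\theta\in(0,2]$ *admissible* if $\theta=2$ or $\psi(\theta)\ge2\alpha$ for an applicable value of $\alpha$. Write $\lambda=\psi(\theta)/\theta\in(0,1]$.

**Lemma 3** (Alignment Below the Noise Level). *For admissible $\theta$ and every $G$,*
$$\mathbb E\|G+S\|_*-\mathbb E\|S\|_*\ge\lambda\big(\|G\|_*-2\theta v\big).$$

Both lemmas are proved in Appendix A.3.

**Theorem 3** (Convergence at Any Momentum and Batch Size). *Suppose Assumptions 1–4 hold and $\theta$ is admissible. Set*
$$\tau=\Big\lceil\frac1a\log\frac8{\psi(\theta)}\Big\rceil,\qquad\Lambda_i=L_i+\frac{\delta_i}{\sqrt b},\qquad\nu_0=\sigma_0+(1+\sigma_1)\|\nabla F(W_0)\|_*.$$
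*If $12\theta\sigma_1\le\sqrt b$, $60\eta\tau\Lambda_1\le\lambda$ and $T\ge\tau$, then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(W_t)\|_*\le\frac{6\theta\sigma_0}{\sqrt b}+\frac2\lambda\Big(\frac{\Delta}{\eta T}+21\eta\tau\Lambda_0+\frac{9\tau\nu_0}{T}\Big).\tag{4}$$

The proof is in Appendix B. The choice $\theta=2$ gives the square-root law, and smaller $\theta$ improves on it.

**Definition 2** (Noise Floor). Fix step sizes $\eta_T\to0$ with $T\eta_T\to\infty$. The floor $\mathfrak F$ is the supremum, over problems satisfying Assumptions 1–4 with $\sigma_0=\sigma$ and $\sigma_1=0$, of the $\limsup$ as $T\to\infty$ of the left side of (4).

Our bounds hold for every such step-size sequence. The lower bounds also hold with $\liminf$, with $L_1=\delta_1=0$, and with any prescribed $L_0,\delta_0>0$.

**Theorem 4** (The Floor in Every Norm). *For all $s\in[2,\infty]$, $\beta\in[0,1)$ and $B\ge1$,*
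$$\mathfrak F\asymp\frac{\sigma}{\sqrt b}\,\psi^{-1}\big(b^{1/s-1/2}\big),$$
*with constants depending only on the normed space.*

By Lemma 1, this reads
$$\mathfrak F\asymp\sigma\,b^{-\frac12-\frac1\kappa\left(\frac12-\frac1s\right)},$$
with $\kappa=2$ for $2\le p<\infty$ and for sign descent, and $\kappa=q$ in the setting of Lemma 1(ii). For Muon, the floor lies between the values given by $\kappa=k+1$ and $\kappa=k+3$. In every case, MVR leaves the order of the floor unchanged.

**Theorem 5** (Dependence on Model Size). *Let $s=\infty$ and $\mathcal R=\mathfrak F\sqrt b/\sigma$. Then $\mathcal R\le12$, and the following hold for all sizes and all $b$.*

*(i) For $p=2$, $\ cb^{-1/4}\le\mathcal R\le Cb^{-1/4}$.*

*(ii) For sign descent, $\ c\min\{1,d/b\}^{1/4}\le\mathcal R\le C(d/b)^{1/4}$.*

*(iii) For $2<p<\infty$, $\ c_p\min\{1,r/b\}^{1/4}\le\mathcal R\le C_p(r/b)^{1/12}$.*

*(iv) For $p=\infty$ and $r\ge2$, $\ cb^{-1/(2k+2)}\le\mathcal R\le Cr^2b^{-1/(6k+18)}$.*

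Theorems 4 and 5 are proved in Appendix C. By (iv), $\mathcal R\ge c\,2^{-A/2}$ whenever $b\le r^A$. So the square-root law is tight for Muon at every polynomial batch size, although it fails for each finite $p\ge2$ once $b\gg r$.

**Corollary 1** (Sample Complexity with a Small Effective Batch). *Suppose Assumptions 1–4 hold with $\Lambda_0>0$, for sign descent or $2\le p<\infty$. Let $0<\epsilon\le\min\{\sigma_0/2,\ \sigma_0/\sigma_1,\ \Lambda_0/\Lambda_1\}$ and*
$$\big(C_p\,d\,\sigma_0^2/\epsilon^2\big)^{1/(3/2-1/s)}\le b\le\sigma_0^2/\epsilon^2.$$
*For a suitable $\eta$, the left side of (4) is at most $\epsilon$ with*
$$BT=O_p\Big(\Big(\frac{\Delta\Lambda_0\sigma_0^2}{\epsilon^4}+\frac{\sigma_0^2\nu_0}{\epsilon^3}\Big)\log\frac{\sigma_0}{\epsilon}\Big).$$

The proof is in Appendix B.3. Theorem 4 shows that the power of $\epsilon$ in the lower limit on $b$ is necessary. For bounded noise, a fixed model and a budget of $\mathcal N$ samples, every effective batch between $\mathcal N^{1/3}$ and $\mathcal N^{1/2}$ therefore attains the rate $\mathcal N^{-1/4}$, up to logarithms.

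## 4 Conclusion

We determined the noise floor of momentum steepest descent in every norm, and located the batch size at which the square-root law stops being tight. Three gaps remain: the joint power of $r/b$ in Theorem 5(iii), the additive gap of two in our exponent $\kappa$ for Muon, and the precise superpolynomial threshold in Theorem 5(iv). The results are worst-case statements about exact direction maps. They do not cover finite Newton–Schulz iterations, and we have not measured how closely training noise resembles the extremal examples.

## REFERENCES

J. F. Adams, P. D. Lax, R. S. Phillips. On matrices whose real linear combinations are nonsingular. *Proc. AMS*, 1965.

Anonymous. Accelerating stochastic Schatten momentum descent against unbounded gradient noise. Under review, ICLR 2027.

K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

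J. Bernstein, L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

J. Bernstein, J. Zhao, K. Azizzadenesheli, A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. *ICLR*, 2019.

T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. arXiv:1905.13615, 2020.

S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.

X. Chen, B. Li, L. Wang, P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.

A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 2010.

E. Hazan, K. Levy, S. Shalev-Shwartz. Beyond convexity: Stochastic quasi-convex optimization. *NeurIPS*, 2015.

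K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.

J. Liu et al. Muon is scalable for LLM training. arXiv:2502.16982, 2025.

B. Maurey. Some deviation inequalities. *GAFA*, 1991.

C. McCarthy. $c_p$. *Israel J. Math.*, 1967.

T. Pethick. When to use what Schatten-$p$ norm in deep learning? arXiv:2606.15268, 2026.

M. Safaryan, P. Richtárik. Stochastic sign descent methods: New algorithms and better theory. *ICML*, 2021.

E. Shulgin et al. Deriving hyperparameter scaling laws via modern optimization theory. arXiv:2603.15958, 2026.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

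## A Background Mathematics

Throughout, $\gamma$ denotes a standard Gaussian of the appropriate dimension.

### A.1 Proof of Lemma 1

For fixed $Z$ and $\|H\|_*=1$, the *gain* $\theta\mapsto\mathbb E\|\theta H+Z\|_*-\mathbb E\|Z\|_*$ is convex, $1$-Lipschitz and zero at zero. This gives continuity, monotonicity of $\psi(\theta)/\theta$, and $\psi(\theta)\le\theta$.

Since $\|G+Z\|_*+\|G-Z\|_*\ge2\max\{\|G\|_*,\|Z\|_*\}$, the gain is at least $\mathbb E(\theta-|Z|)_+\ge\theta-1$. Write $Z=A\gamma$ with $\gamma\in\mathbb R^d$ and $|Ay|\le\|y\|_2$. The gain is then at least $\mathbb E(\theta-\|\gamma\|_2)_+>0$. Taking $\|H\|_*=|H|=1$ and $Z=\gamma H$ with scalar $\gamma$ gives $\psi(\theta)\le\mathbb E(\theta-|\gamma|)_+\le\theta^2$.

**(i)** Let $\kappa=\max\{q,2\}$. Ball et al. (1994) for $q\le2$, and McCarthy (1967) for $q\ge2$, give
$$\tfrac12\big(\|X+Y\|_*^\kappa+\|X-Y\|_*^\kappa\big)\ge\|X\|_*^\kappa+\min\{q-1,1\}\|Y\|_*^\kappa.$$
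We combine this with the Prékopa–Leindler inequality, in the manner of Maurey (1991). Put $V_G(y)=t\|G+Ay\|_*^\kappa+\|y\|_2^2/2$. Then
$$\tfrac12\big(V_G(y+y')+V_{-G}(y-y')\big)-V_0(y)\ge c_pt\|G+Ay'\|_*^\kappa+\|y'\|_2^2/2.$$
Either $\|y'\|_2\ge\theta/2$ or $\|G+Ay'\|_*\ge\theta/2$, so for $t\ge1$ the right side is at least $c_p\theta^\kappa$.

The function $I_t(G)=\mathbb E\exp(-t\|G+Z\|_*^\kappa)$ is even. Prékopa–Leindler therefore gives $I_t(G)\le I_t(0)$ for all $t>0$, and $I_t(G)\le e^{-c_p\theta^\kappa}I_t(0)$ for $t\ge1$. By Markov's inequality, $I_t(0)\ge c_p$ for $t\le2$. The identity $x=C_\kappa\int_0^\infty(1-e^{-tx^\kappa})t^{-1-1/\kappa}dt$ shows that the gain equals
$$C_\kappa\int_0^\infty\big(I_t(0)-I_t(G)\big)t^{-1-1/\kappa}\,dt\ge c_p\theta^\kappa.$$

For sign descent, let $\varsigma_j$ be the standard deviation of entry $j$, so that $\sum\varsigma_j\le1$. That entry contributes $\mathbb E(|G_j|-\varsigma_j|\gamma|)_+\ge cG_j^2/(|G_j|+\varsigma_j)$. By Cauchy–Schwarz the sum is at least $c\theta^2/(\theta+1)$.

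**(ii)** Take $G=\theta e_1e_1^\top$ and $Z$ isotropic on the complementary $(m-1)\times(n-1)$ block. The gain is $\mathbb E[(\theta^q+\|Z\|_*^q)^{1/q}-\|Z\|_*]\le\theta^q\,\mathbb E\|Z\|_*^{1-q}$, and this moment is finite.

**(iii)** For the upper bound, take $G=\theta I_\ell/\ell$ and $Z=\mathcal E(z)/\ell$ with $z=\gamma/\sqrt{2k}$. By (2), the gain is $\mathbb E(\theta-\|z\|_2)_+\le C_r\theta^{k+1}$.

For the lower bound, let $\mathcal G,\mathcal Z$ be the symmetric dilations $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ of $G,Z$. The gain equals $\mathbb E\,\mathfrak d/4$, where
$$\mathfrak d=\|\mathcal Z+\mathcal G\|_{S_1}+\|\mathcal Z-\mathcal G\|_{S_1}-2\|\mathcal Z\|_{S_1}\ge0.$$
Put $h=\theta/r^2$. The decreasing list of singular values of $G$, followed by $0$, has a gap of at least $h$. So $\mathcal G$ has a spectral projection $P$ of rank at most $r$ on whose range $\mathcal G\succeq h$, separated by $h$ from the remaining spectrum.

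*A small eigenvalue.* Take independent copies $Z_0,\dots,Z_k$ of $Z$ and an independent uniform $u\in\mathbb S^k$. Then $Z(u)=\sum u_iZ_i$ has the law of $Z$. With probability at least $1/2$ we have $\sum\|Z_i\|_F^2\le2(k+1)/r\le4$.

By the theorem of Adams et al., the compression of $\mathcal Z(u^*)$ to the range of $P$ is singular for some $u^*\in\mathbb S^k$. The cap of radius $h/4$ around $u^*$ has measure at least $\frac12(h/8)^k$. So with probability at least $\frac14(h/8)^k$, we have $\|Z\|_F\le2$ and the compression has an eigenvalue in $[-h/2,h/2]$. We work on this event.

*Two bounds on $\mathfrak d$.* Set $\operatorname{sign}0=1$. For symmetric $A$ and a symmetric involution $Q$,
$$\operatorname{tr}\big((Q-\operatorname{sign}A)^2(A^2)^{1/2}\big)=2\big(\|A\|_{S_1}-\operatorname{tr}QA\big).\tag{5}$$
As $[Q,A]=[Q-\operatorname{sign}A,A]$, this gives $\|[Q,A]\|_F^2\le8\|A\|_{S_\infty}(\|A\|_{S_1}-\operatorname{tr}QA)$. Take $Q=\operatorname{sign}\mathcal Z$ and $A=\mathcal Z+\mathcal G$, and put $x=\|PQ(I-P)\|_F$. The spectral gap gives $\|[Q,\mathcal G]\|_F^2\ge2h^2x^2$, and hence
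$$\mathfrak d\ge h^2x^2/16.$$

Next let $V=2P-I$ and $\mathcal Z^\circ=(\mathcal Z+V\mathcal ZV)/2$. Applying (5) to $\mathcal Z$ and $VQV$ gives
$$\|\mathcal Z^\circ\|_{S_1}\ge\operatorname{tr}Q\mathcal Z^\circ\ge(1-x^2)\|\mathcal Z\|_{S_1}\ge\|\mathcal Z\|_{S_1}-4\sqrt r\,x^2.$$
Also $\|\mathcal Z\pm\mathcal G\|_{S_1}\ge\|\mathcal Z^\circ\pm\mathcal G\|_{S_1}$, because $V$ commutes with $\mathcal G$. Test $\mathcal Z^\circ\pm\mathcal G$ against $\operatorname{sign}\mathcal Z^\circ$, with the sign on the eigenvector of the small eigenvalue reset to $\pm1$. The two traces sum to at least $2\|\mathcal Z^\circ\|_{S_1}+h$, so
$$\mathfrak d\ge h-8\sqrt r\,x^2.$$
Together the two bounds give $\mathfrak d\ge h^3/(132\sqrt r)$. Multiply by the probability of the event and use $r\le2^k$. ∎

### A.2 A Central Limit Bound

The next proof adapts the exchangeable-pair argument of Bonis (2020). We need a bound that is uniform over all covariances.

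**Lemma 4.** *Let $X_i$ be independent centered vectors in Euclidean $\mathbb R^d$ with $|X_i|\le K$. Let $Z$ be centered Gaussian with the covariance $\Sigma$ of $S=\sum X_i$. Then $|\mathbb E\phi(S)-\mathbb E\phi(Z)|\le7dK$ for every $1$-Lipschitz $\phi$.*

*Proof.* By approximation, assume that the sum is finite and $\phi$ is smooth. Restrict to the range of $\Sigma$. Take $Z=\Sigma^{1/2}\gamma$ independent of $S$, and let $Y=S\cos t+Z\sin t$ for $0<t<\pi/2$. With independent copies $X_i'$, define
$$D_i=X_i'-X_i,\quad u_i=\Sigma^{-1/2}D_i\cot t,\quad\chi_i=\mathbf 1\{|u_i|\le1\},\quad J_i=e^{\langle u_i,\gamma\rangle-|u_i|^2/2}.$$
Swapping $X_i$ with $X_i'$, and then shifting $\gamma$ by $u_i$, gives
$$\mathbb E\chi_i\langle D_i,\nabla\phi(Y)\rangle=-\mathbb E\chi_i\langle D_i,\nabla\phi(Y+D_i\cos t)\rangle=-\mathbb E\chi_iJ_i\langle D_i,\nabla\phi(Y)\rangle.$$
Also $\mathbb E\langle X_i',\nabla\phi(Y)\rangle=0$. Therefore $\frac d{dt}\mathbb E\phi(Y)=\mathbb E\langle\nabla\phi(Y),R\rangle$, where
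$$R=Z\cos t+\sin t\sum_iV_i,\qquad V_i=D_i\big(1-\tfrac12\chi_i(1+J_i)\big).$$

Given $\gamma$, the $V_i$ are independent. The scalar factor in $V_i$ has second moment over $\gamma$ equal to $1$ if $\chi_i=0$, and $(e^{|u_i|^2}-1)/4$ otherwise. Both are at most $|u_i|^2$. Since $\sum\mathbb E|u_i|^2\le2d\cot^2t$,
$$\mathbb E\big|R-\mathbb E[R\mid\gamma]\big|\le\sqrt{8d}\,K\cos t.$$

The symmetry of $D_i$ and the identity $\sum\mathbb ED_iD_i^\top=2\Sigma$ give
$$\mathbb E[R\mid\gamma]=\frac{\sin t}2\sum_i\mathbb E\Big[D_i\Big(\langle u_i,\gamma\rangle-\chi_ie^{-|u_i|^2/2}\sinh\langle u_i,\gamma\rangle\Big)\,\Big|\,\gamma\Big].$$
The inner bracket has second moment over $\gamma$ equal to $|u_i|^2$ if $\chi_i=0$, and $\sinh|u_i|^2-|u_i|^2\le|u_i|^6$ otherwise. Hence
$$\mathbb E\big|\mathbb E[R\mid\gamma]\big|\le K\sin t\sum_i\mathbb E\min\{|u_i|,|u_i|^3\}.$$
Finally, $\int_0^{\pi/2}\sin t\,\min\{x\cot t,x^3\cot^3t\}\,dt\le\int_0^1\min\{x,x^3/y^2\}\,dy\le2x^2$. Integrating in $t$ gives the bound $(\sqrt{8d}+4d)K$. ∎

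### A.3 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Put $X_i=w_i\Xi_i$ and $K=vb^{1/s-1/2}$. Then $\sum\mathbb E|X_i|^2\le v^2$. If $s=\infty$, then $|X_i|\le K$ and Lemma 4 applies directly. Otherwise $\sum\mathbb E|X_i|^s\le K^s$. Replacing $X_i$ by the centered version of $X_i\mathbf 1\{|X_i|\le K\}$ changes $S$ by at most $2K$ in $L^1$ and does not increase $\mathbb E|S|^2$. Lemma 4 then gives total error at most $2K+14dK$. From now on let $s=\infty$.

*Sign descent.* Each entry of $X_i$ is bounded by $K/\sqrt d$. Apply Lemma 4 in dimension one to each entry and sum.

*The case $p=2$.* Here $|X|=\sqrt{\pi/2}\,\mathbb E|\langle\gamma,X\rangle|$. Fix $\gamma$, and put $x_i=\langle\gamma,X_i\rangle$ and $Q=\sum\mathbb Ex_i^2$. By Goldstein (2010), the $1$-Wasserstein distance from $\sum x_i$ to $N(0,Q)$ is at most
$$Q^{-1}\textstyle\sum\mathbb E|x_i|^3\le Q^{-1/4}\big(\sum\mathbb Ex_i^6\big)^{1/4}.$$
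Let $\bar Q=\mathbb E_\gamma Q$. Then $\mathbb E_\gamma\sum\mathbb Ex_i^6\le15K^4\bar Q$. Since $Q/\bar Q$ is a convex combination of squared standard normals, Jensen's inequality gives $\mathbb E_\gamma Q^{-1/3}\le C\bar Q^{-1/3}$. By Hölder's inequality, the displayed bound has mean at most $CK$.

*The case $1\le q<2$.* We use Lindeberg replacement with resolvents, as in Chatterjee (2006). For $t>0$, let
$$U(Y)=\frac1r\sum_{j\le r}\big(\sigma_j(Y)^2+t^2\big)^{q/2},\qquad\Phi=U^{1/q},$$
where $\sigma_j(Y)$ are the singular values. Then $0\le\Phi(Y)-r^{-1/q}\|Y\|_{S_q}\le t$.

Use the formula $x^{q/2}=c_q\int_0^\infty\log(1+x/u)\,u^{q/2-1}du$. For symmetric dilations $\mathcal Y,\mathcal X$ and $j\in\{2,3\}$, the $j$-th derivative of $\log\det(\mathcal Y^2+z^2)$ in direction $\mathcal X$ has absolute value at most
$$2(j-1)!\,\big|\operatorname{tr}\big((\mathcal Y+iz)^{-1}\mathcal X\big)^j\big|\le C\|X\|_F^j/z^j.$$
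Integrating with $z^2=u+t^2$ gives $|U^{(j)}|\le C_qt^{q-j}\|X\|_F^j/r$. Mirsky's inequality for singular values gives $|\Phi'|\le\|X\|_F/\sqrt r$. Since $U\ge t^q$, the chain rule yields $|\Phi'''|\le C_q\|X\|_F^3/(rt^2)$.

Replace the $X_i$ one at a time by Gaussians with the same covariance. Taylor terms up to second order cancel, and each Gaussian third moment is at most $C\,\mathbb E\|X_i\|_F^3$. With $t'=r^{1/q}t$, the total error in the $S_q$ norm is at most $t'+C_q\sqrt r\,Kv^2/t'^2$. Choose $t'=v(r/b)^{1/6}$. ∎

*Proof of Lemma 3.* The case $v=0$ is immediate. If $\theta=2$, then $\lambda\in[\frac12,1]$ and the left side is at least $\|G\|_*-2v\ge\lambda(\|G\|_*-4v)$. Otherwise Lemma 2 bounds it below by $v\psi(\|G\|_*/v)-\psi(\theta)v$. Conclude with $\psi(x)\ge\lambda(x-\theta)$, which follows from Lemma 1. ∎

## B Convergence of SSMD at Fixed Momentum

Write
$$G_t=\nabla F(W_t),\quad g_t=\|G_t\|_*,\quad e_t=M_t-G_t,\quad v_t=\frac{\sigma_0+\sigma_1g_t}{\sqrt b},\quad h_t=\eta\tau(\Lambda_0+\Lambda_1g_t).$$
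Let $\widehat\Xi_j=\widehat G_j-\nabla F$, and let $\mathbb E_u$ condition on batches $0,\dots,u$. Steps have length at most $\eta$, so all expectations below are finite. The intermediate lemma compares the momentum with noise evaluated at one earlier point.

**Lemma 5** (Freezing the Iterate). *Let $\tau$ be any integer with $a\tau\ge1$ and $4\eta\tau\Lambda_1\le1$. On the ball of radius $2\eta\tau$ around $W_u$, the gradient is $2h_u/(\eta\tau)$-Lipschitz. For $u\le t\le u+\tau$,*
$$e_t=\beta^{t-u}e_u+S_{u,t}+R_{u,t},\qquad S_{u,t}=\sum_{j=u+1}^ta\beta^{t-j}\,\widehat\Xi_j(W_u),\qquad\mathbb E_u\|R_{u,t}\|_*\le4h_u.$$

### B.1 Proof of Theorem 3

Our choice of $\tau$ gives $a\tau\ge1$ and $\beta^\tau\le\lambda\theta/8\le1/4$. For the analysis, continue the algorithm for $\tau$ extra steps.

Let $t=u+\tau$. Conditionally on batches $0,\dots,u$, the sum $S_{u,t}$ has the form (3) with $v=v_u$. Also $\|G_t-G_u\|_*\le2h_u$. By (1) and Lemmas 3 and 5,
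$$\mathbb E_u\langle G_t,\mathcal D(M_t)\rangle\ge\mathbb E_u\big[\|G_t+e_t\|_*-\|e_t\|_*\big]\ge\lambda(g_u-2\theta v_u)-2\beta^\tau\|e_u\|_*-10h_u.$$
The Lipschitz bound gives
$$F(W_{t+1})\le F(W_t)-\eta\langle G_t,\mathcal D(M_t)\rangle+\eta h_u,\qquad F(W_\tau)\le F(W_0)+\eta\tau(g_0+2h_0).$$
Summing over $0\le u<T$,
$$\lambda\sum\mathbb E(g_u-2\theta v_u)\le\frac\Delta\eta+\tau(g_0+2h_0)+11\sum\mathbb Eh_u+2\beta^\tau\sum\mathbb E\|e_u\|_*.\tag{6}$$

All three initializations satisfy $\mathbb E\|e_0\|_*\le\nu_0$. Lemma 5 gives
$$\mathbb E\|e_t\|_*\le2\nu_0+4h_0\ \ (t<\tau),\qquad\mathbb E\|e_{u+\tau}\|_*\le\tfrac12\mathbb E\|e_u\|_*+\mathbb E(v_u+4h_u).\tag{7}$$
Hence $\sum\mathbb E\|e_u\|_*\le2\tau(2\nu_0+4h_0)+2\sum\mathbb E(v_u+4h_u)$. Substituting into (6),
$$\lambda\sum\mathbb E(g_u-3\theta v_u)\le\frac\Delta\eta+\tau(3\nu_0+6h_0)+15\sum\mathbb Eh_u.$$
Under the two smallness conditions, the summed terms containing $\sigma_1$ and $\Lambda_1$ are each at most $\frac\lambda4\sum\mathbb Eg_u$. Use $h_0\le\eta\tau\Lambda_0+\nu_0$ and $\tau\le T$, then divide by $\lambda T/2$. ∎

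### B.2 Proof of the Intermediate Lemma

Let $\Gamma$ be the maximum of $\|\nabla F\|_*$ on the ball. Put $\bar L=L_0+L_1\Gamma$, $\bar\delta=\delta_0+\delta_1\Gamma$ and $\bar\Lambda=\bar L+\bar\delta/\sqrt b$. Assumption 2 gives $\Gamma\le g_u+2\eta\tau\bar\Lambda$. Thus $\bar\Lambda\le\Lambda_0+\Lambda_1g_u+\bar\Lambda/2$, so $\eta\tau\bar\Lambda\le2h_u$. This proves the Lipschitz claim.

Unrolling the momentum recursion gives
$$R_{u,t}=\sum_{j=u+1}^t\beta^{t-j}\Big[a\big(\widehat\Xi_j(W_j)-\widehat\Xi_j(W_u)\big)+\iota\beta\big(\widehat\Xi_j(W_j)-\widehat\Xi_j(W_{j-1})\big)-(1-\iota)\beta(G_j-G_{j-1})\Big].$$
The first two terms in the bracket form a martingale difference. By Assumption 3, its conditional $L^2$ norm in $|\cdot|$ is at most $\bar\delta\eta(a\tau+1)/\sqrt B\le2\bar\delta\eta a\tau/\sqrt B$. By orthogonality and $\sum_j\beta^{2j}\le1/a$, these terms contribute at most $2\eta\tau\bar\delta/\sqrt b$. The last term contributes at most $\eta\tau\bar L$. The total is at most $2\eta\tau\bar\Lambda\le4h_u$. ∎

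### B.3 Proof of Corollary 1

Take $\theta=\epsilon\sqrt b/(12\sigma_0)$. By Lemma 1(i), $\lambda\ge c_p\theta$, and the lower limit on $b$ makes $\theta$ admissible. Choose
$$\eta=\frac{\lambda\epsilon}{252\tau\Lambda_0},\qquad T=\Big\lceil\frac{12\Delta}{\eta\lambda\epsilon}+\frac{108\tau\nu_0}{\lambda\epsilon}\Big\rceil.$$
The hypotheses of Theorem 3 hold, and (4) is at most $\epsilon$. The sample bound follows from $B\tau\le C_pb\log(\sigma_0/\epsilon)$, $\lambda\ge c_p\epsilon\sqrt b/\sigma_0$ and $\sqrt b\le\sigma_0/\epsilon$. ∎

## C The Noise Floor of SSMD

Rescale the losses so that $\sigma=1$. For the lower bounds we build a periodic objective. Skewed noise pushes the iterate up a long gentle slope. Symmetric noise then slows it on the steep way down, where it spends a constant fraction of its time.

Call $\zeta U$ a *switchable noise* if:

- $\zeta=\Psi'(\vartheta)$, where $\Psi$ is smooth, $1$-periodic and of mean zero, and $\vartheta$ is uniform on $[0,1]$;
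- $U$ is a bounded random matrix independent of $\vartheta$;
- $|\zeta U|$ has $L^s$ norm at most $1/2$.

Its *momentum sum* is $\sum w_i\zeta_iU_i$ over independent copies, where each weight $\beta^j/b$, $j\ge0$, occurs $B$ times. Thus $\sum w_i=1$ and $\sum w_i^2=1/(b(2-a))$.

**Lemma 6** (A Perpetual Cycle). *Let $\|H\|_*=1$, $0<\mu\le g$ and $c_0,C_0>0$. Suppose two switchable noises have momentum sums with*
$$\mathbb E\langle H,\mathcal D(S_1-2\mu H)\rangle\ge c_0,\tag{8}$$
$$\mathbb E\|2gH+S_2\|_*-\mathbb E\|gH+S_2\|_*\le C_0\mu.\tag{9}$$
*Then $\mathfrak F\ge gc_0/(c_0+28C_0)$.*

By monotonicity of subgradients, (8) remains true when $\mu$ is decreased.

**Lemma 7** (Uphill Drift). *(i) For every norm and every $H$ with $\|H\|_*=1$, some switchable noise satisfies (8) with $c_0=1/2$ and $\mu=cb^{1/s-1}/|H|$.*

*(ii) Let $s=\infty$. For the dual norm $S_q$ with $1<q<2$, use the $n_0=r$ diagonal positions. For entrywise $\ell_1$, use all $n_0=d$ positions and set $q=1$. Let $\ell_0$ be the largest power of two not exceeding $n_0$, and let $H$ equal $\ell_0^{-1/q}$ on $\ell_0$ of these positions and zero elsewhere. Some switchable noise satisfies (8) with $c_0=c_q$ and $\mu=c_q'\sqrt{\min\{n_0,b\}}/b$.*

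**Lemma 8** (Slow Descent). *Let $\zeta=\frac14\cos2\pi\vartheta$, let $u$ be uniform on $[-j^{-1/2},j^{-1/2}]^j$, and let $z=\sum w_i\zeta_iu_i$. For an absolute $C_1\ge1$,*
$$\mathbb E(2g-\|z\|_2)_+\le2g\big((C_1g\sqrt b)^j+64/b\big).$$

### C.1 Proofs of Theorems 4 and 5

**Upper bounds.** Theorem 3 gives $\mathfrak F\le6\theta/\sqrt b$ for every admissible $\theta$. Let $\theta_b=\psi^{-1}(b^{1/s-1/2})$. Since $\psi(\theta)/\theta$ is nondecreasing, $\min\{2,32d\theta_b\}$ is admissible. This proves the upper bound in Theorem 4.

For Theorem 5, solve $\psi(\theta)\ge2\alpha$ using Lemma 1(i),(iii) and the three special values of $\alpha$ in Lemma 2. Replace $\theta$ by $2$ if it is larger. In case (iv), use also $r\le2^k$.

**Lower bound in Theorem 4.** Choose $G=\theta_bH$ and $Z$ in Definition 1 with gain at most $2b^{1/s-1/2}$. Write $Z=\sum\gamma_jA_j$ with orthogonal $A_j$. Let $U=\sum\pm A_j$ with independent fair signs, so that $|U|\le1$, and let $\zeta=\frac14\cos2\pi\vartheta$.

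The momentum sum $S_2$ has the covariance of $v'Z$, where $1/(8\sqrt b)\le v'\le1/\sqrt b$. Put $g=v'\theta_b/2$. Since $\theta_b\ge\psi(\theta_b)$, we have $g\ge b^{1/s-1}/16$. Gaussian gains are nonnegative, so the bounded case of Lemma 2 shows that the left side of (9) is at most
$$2v'b^{1/s-1/2}+32d/b\le34d\,b^{1/s-1}.$$
The quantity $|H|\ge1$ is bounded above in terms of the norm alone. Lemmas 7(i) and 6 give $\mathfrak F\ge cg$, with $c$ depending only on the normed space.

**Lower bounds in Theorem 5(i)–(iii).** Take $H$ and $\mu\le b^{-1/2}$ from Lemma 7(i) when $p=2$, and from Lemma 7(ii) otherwise. In each case $|H|\le\sqrt2$. Use the noise $\zeta uH$, with $\zeta,u$ from Lemma 8 and $j=1$.

By symmetry of $z$, the left side of (9) is at most $\mathbb E|2g+z|-\mathbb E|z|=\mathbb E(2g-|z|)_+$. Set $g=(\mu/\sqrt b)^{1/2}\in[\mu,1]$. Lemma 8 bounds this by $2C_1\mu+128/b\le C_q\mu$. Lemma 6 gives $\mathfrak F\ge c_qg$, which is the claimed bound in each case.

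**Lower bound in Theorem 5(iv).** Take $H=I_\ell/\ell$ and $\mu=c/b$ from Lemma 7(i). Use the noise $\zeta\mathcal E(u)/\ell$ with $j=k$, and set $g=b^{-1/2-1/(2k+2)}/C_1$. For small $c$ we have $g\ge\mu$. By (2) and Lemma 8, the left side of (9) is at most $130/b$. Lemma 6 applies with absolute constants. ∎

### C.2 Proof of the Intermediate Lemmas

*Proof of Lemma 6.* **The problem.** Put $x=\langle H,W\rangle$ and $P=7(g+\mu)/\mu\in[14,14g/\mu]$. All functions of $x$ below are smooth and $P$-periodic, and all cutoffs take values in $[0,1]$.

Choose a cutoff $\chi$ equal to $1$ on $[0,6]$ with integral $7$ over a period. Then $F_0'=(g+\mu)\chi-\mu$ has a periodic primitive $F_0$. Choose $\chi_1$ equal to $1$ outside $(1,5)$ and to $0$ on $[2,4]$. Choose $\chi_2$ supported in $[2,4]$ and equal to $1$ on $[\frac52,\frac72]$. Define
$$f(W;\xi)=F_0(x)+\frac1\omega\sum_{i=1}^2\chi_i(x)\,\Psi_i\big(\omega\langle U_i,W\rangle+\vartheta\big),\qquad\xi=(U_1,U_2,\vartheta).$$

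Then $F(W)=F_0(x)$ and the oracle is unbiased. At most one $\chi_i$ is nonzero at any point, so the noise has $L^s$ norm at most $\frac12+O(1/\omega)\le1$ for large $\omega$. Where $\chi_i$ is locally $1$, the noise has the law of $\zeta_iU_i$.

The sample Hessians are uniformly bounded, so Assumptions 1–4 hold with $L_1=\delta_1=\sigma_1=0$. Replacing $f(W)$ by $Af(W/A)$ divides $L_0,\delta_0$ by $A$ and only rescales the step size.

**Equal flux through both slopes.** Let $y_t=\langle H,\mathcal D(M_t)\rangle\in[-1,1]$, so that $x_{t+1}=x_t-\eta y_t$. Write $\operatorname{avg}$ for $\frac1T\sum_{t<T}\mathbb E$.

Choose a cutoff $\phi_1$ equal to $1$ outside $[0,6]$ and to $0$ on $[\frac12,\frac{11}2]$. Choose $0\le\phi_2\le2P$ supported in $(\frac52,\frac72)$ with the same integral as $\phi_1$. Then $\phi_1-\phi_2$ has a bounded primitive. Telescoping this primitive along the iterates gives
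$$\operatorname{avg}\phi_1(x_t)y_t-\operatorname{avg}\phi_2(x_t)y_t=O\big(\eta+1/(\eta T)\big)=o(1).\tag{10}$$

**The speed on each slope.** By (1), $A_1(M_t)\le y_t\le A_2(M_t)$ for the bounded Lipschitz functions
$$A_1(M)=\frac{\|M\|_*-\|M-\mu H\|_*}\mu,\qquad A_2(M)=\frac{\|M+gH\|_*-\|M\|_*}g.$$
Fix an integer $\tau\ge1/a$. Lemma 5 and (7) give
$$\mathbb E\|M_{u+\tau}-G_u-S_{u,u+\tau}\|_*=O(\beta^\tau+\eta\tau)$$
uniformly in $u$, with a constant independent of $\tau$. Also $|x_{u+\tau}-x_u|\le\eta\tau$.

When $\phi_i(x_u)\ne0$, the conditional law of $S_{u,u+\tau}$ is that of $S_i$ with a tail of total weight $\beta^\tau$ removed. Letting $T\to\infty$ and then $\tau\to\infty$ shows that
$$\operatorname{avg}\phi_i(x_t)A_i(M_t)=\operatorname{avg}\phi_i(x_t)\bar A_i(x_t)+o(1),\qquad\bar A_i(x)=\mathbb EA_i\big(F_0'(x)H+S_i\big).$$
Convexity, the bound $F_0'\ge-\mu$, (1) and (8) give $\bar A_1\ge c_0$. By (9), $\bar A_2\le C_0\mu/g$ on the support of $\phi_2$.

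Let $\Pi_T$ be the average probability that $x_t\in[0,6]$ modulo $P$. Then (10) gives
$$c_0(1-\Pi_T)\le2P\,\frac{C_0\mu}g\,\Pi_T+o(1)\le28C_0\Pi_T+o(1).$$
The gradient norm equals $g$ on $[0,6]$, which proves the claim. ∎

*Proof of Lemma 7.* We use rare large samples, as in Hazan et al. (2015), spread over $N$ blocks $H=H_1+\dots+H_N$. Fix a small $c_1\le1/e$, assume $N=1$ or $N\le c_1b$, and put $\varpi=c_1N/b$.

Choose a smooth $1$-periodic function $h$ with values in $[0,1]$, mean $\varpi$, and support of measure at most $2\varpi$. Let $\zeta=J(\varpi-h(\vartheta))$, and let $U=\sqrt NH_j$ with $j$ uniform. Then
$$S_1=\sum_jz_jH_j,\qquad z_j=J\sqrt N(\varpi n_j-Y_j).$$
Here $n_j$ is the total weight of the samples in block $j$, and $Y_j$ is the weighted sum of their values of $h$. Their means are $1/N$ and $\varpi/N$.

Call block $j$ *good* if $n_j\ge1/(2N)$ and $Y_j\le\varpi/(4N)$. On a good block $z_j\ge3\mu$, where $\mu=J\varpi/(12\sqrt N)$. A block is bad only if one of the following occurs.

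- The weight $n_j$ is below $1/(2N)$. This is impossible for $N=1$, and otherwise has probability at most $4N/b\le4c_1$ by Chebyshev's inequality.
- One of the latest $\lceil a^{-1}\log(1/c_1)\rceil$ batches has a sample in this block with $h\ne0$. This has probability at most $4c_1\log(1/c_1)$.
- The older samples contribute more than $\varpi/(4N)$ to $Y_j$. Their mean contribution is at most $c_1\varpi/N$, so this has probability at most $4c_1$.

So each block is bad with probability at most $\epsilon_1=12c_1\log(1/c_1)$.

(i) Take $N=1$ and $J=\varpi^{-1/s}/(4|H|)$. The noise is switchable because $\|\varpi-h\|_{L^s}\le2\varpi^{1/s}$. On the good event $S_1-2\mu H$ is a positive multiple of $H$, so the left side of (8) is at least $1-2\epsilon_1\ge1/2$. Finally, $\mu=\varpi^{1-1/s}/(48|H|)\ge cb^{1/s-1}/|H|$.

(ii) Let $N$ be the largest power of two not exceeding $\max\{1,\min\{n_0,c_1b\}\}$. Use blocks of equal size and $J=1/4$. Then $|U|=|H|\le\sqrt2$, and $\mu$ has the stated order.

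Put $m_j=z_j-2\mu$. The dual norm of $S_1-2\mu H$ is $\bar m=(N^{-1}\sum|m_j|^q)^{1/q}$. Let $\varphi$ be the fraction of bad blocks. Differentiate $\bar m$ along $H$, using any subgradient if $q=1$, and apply Hölder's inequality on the bad blocks. This gives
$$\langle H,\mathcal D(S_1-2\mu H)\rangle\ge(1-\varphi)(\mu/\bar m)^{q-1}-\varphi^{1/q},$$
where the first term is read as zero if $\varphi=1$.

For independent centered variables and $1\le q\le2$, the von Bahr–Esseen inequality states that $\mathbb E|\sum x_i|^q\le2\sum\mathbb E|x_i|^q$. It gives $\mathbb E|z_j|^q\le4c_1(J\sqrt N/b)^q$, and hence $\mathbb E\bar m^q\le Cc_1^{1-q}\mu^q$.

If $\epsilon_1\le1/8$, then with probability at least $1/2$ both $\varphi\le1/2$ and $\bar m^q\le4Cc_1^{1-q}\mu^q$. The left side of (8) is therefore at least
$$c\,c_1^{(q-1)^2/q}-\big(12c_1\log(1/c_1)\big)^{1/q}.$$
Since $(q-1)^2<1$, this is positive once $c_1$ is small enough in terms of $q$. ∎

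*Proof of Lemma 8.* The sum $V=\sum w_i^2\cos^22\pi\vartheta_i$ has mean at least $1/(4b)$ and variance at most $b^{-3}$. Hence $\mathbb P(V<1/(8b))\le64/b$.

Given the phases, the coordinates of $z$ are independent and log-concave with variance $V/(48j)$. A one-dimensional log-concave density is bounded by the reciprocal of its standard deviation. So when $V\ge1/(8b)$, the conditional density of $z$ is at most $(384bj)^{j/2}$. The ball of radius $2g$ has volume at most $(2\pi e/j)^{j/2}(2g)^j$. Thus $\mathbb P(\|z\|_2\le2g)\le(C_1g\sqrt b)^j+64/b$, and the claim follows. ∎
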